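# Two roots suffice: a short hardness proof for root-dependent spanning-tree costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each vertex of a graph has its own arc costs and pays for the orientation of a common spanning tree away from itself. A 2026 manuscript, answering a question of Kaibel, shows that deciding whether the total payment can be kept within a threshold is NP-complete for costs in {0, 1, 2}. We give a shorter proof of a stronger statement: the problem is NP-complete on complete graphs with costs in {0, 1}, threshold zero, and nonzero costs at only two roots. Moving the root of a tree from s to t reverses exactly the edges between s and t. Transposed cost vectors at s and t can therefore charge for every other edge, so that the trees of cost zero are the Hamiltonian s–t paths of a given oriented graph.

## 1 Problem and result

An instance consists of a connected simple graph G = (V, E) on N vertices, an integer K, and a vector $c_r : A \to \mathbb Z_{\ge 0}$ for each r ∈ V. Here A contains both orientations of every edge, and all costs are listed in binary. Write $T^r$ for the arc set obtained by directing all edges of a spanning tree T away from r, and put

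$$F(T)=\sum_{r\in V}\ \sum_{(u,v)\in T^r} c_r(u,v). \tag{1}$$

The task is to decide whether G has a spanning tree with F(T) ≤ K.

Kaibel [1, Problem 1] asked how hard it is to minimize (1), in connection with Martin's extended formulation of the spanning-tree polytope [2]. The manuscript [3] answered this by proving NP-completeness for costs in {0, 1, 2}. It reduces from satisfiability, using one root to control the shape of the tree and a further root for each clause. The following statement contains that theorem.

**Theorem 1.** *Deciding whether some spanning tree has F(T) ≤ K is NP-complete, even if G is complete, all costs lie in {0, 1}, at most two of the vectors $c_r$ are nonzero, and K = 0. In particular, the problem is NP-complete for costs in {0, 1, 2}, it is strongly NP-complete, and minimizing F is NP-hard.*

The problem lies in NP because a tree is a certificate: N traversals evaluate (1) in polynomial time.

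## 2 Reduction

We use Karp's theorem that it is NP-complete to decide whether a digraph D has a directed Hamiltonian cycle [4]. As usual, D is loopless and has at least two vertices.

Split each vertex v of D into $v^-$ and $v^+$. Let H be the digraph on these copies with an arc $(v^-,v^+)$ for each vertex v of D and an arc $(u^+,v^-)$ for each arc (u, v) of D. Since D has no loops, *H has no pair of opposite arcs*.

Fix a vertex w of D, and set $s=w^+$ and $t=w^-$. Signs alternate along a directed path of H, and $v^-$ can be followed only by $v^+$. Hence the directed Hamiltonian s–t paths of H are exactly the sequences

$$w^+,\ v_1^-,\ v_1^+,\ \dots,\ v_k^-,\ v_k^+,\ w^-$$

for which $w,v_1,\dots,v_k,w$ is a directed Hamiltonian cycle of D.

Let G be the complete graph on the vertices of H, and let K = 0. For distinct vertices u, v of G, define

$$c_s(u,v)=c_t(v,u)=\begin{cases}0&\text{if }(u,v)\text{ is an arc of }H,\\ 1&\text{otherwise.}\end{cases} \tag{2}$$

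Every other root receives the zero vector.

**Lemma 1 (Zero-cost trees).** *A spanning tree T of G has F(T) = 0 if and only if $T^s$ is a directed Hamiltonian s–t path of H.*

*Proof.* Let P be the s–t path in T. An edge has opposite directions in $T^s$ and $T^t$ exactly when deleting it from T separates s from t, that is, when it lies on P. So for $(u,v)\in T^s$, the edge {u, v} contributes to F(T) the amount

$$\begin{aligned}
c_s(u,v)+c_t(v,u)&=2c_s(u,v) &&\text{if it lies on }P,\\
c_s(u,v)+c_t(u,v)&=c_s(u,v)+c_s(v,u) &&\text{otherwise.}
\end{aligned}$$

The second amount is positive, because H has no opposite arcs. The first is zero exactly when (u, v) is an arc of H. Thus F(T) = 0 if and only if T = P and every arc of $T^s$ belongs to H. ∎

It follows that D has a directed Hamiltonian cycle if and only if G has a spanning tree with F(T) ≤ 0. The instance is built in polynomial time. Every number in it is 0 or 1, so the reduction remains polynomial under unary encoding. Theorem 1 is proved. ∎

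The uniform shift used in [3] now gives hardness for positive costs.

**Corollary 1.** *The decision problem is strongly NP-complete for costs in {1, 2}, and hence for costs in {1, 2, 3}.*

*Proof.* Raising all entries of all N vectors by one turns F into F + N(N − 1). Take K = N(N − 1). ∎

Unless P = NP, the two roots in Theorem 1 cannot be reduced to one. If only $c_r$ is nonzero, minimizing F means finding a cheapest spanning arborescence of (V, A) rooted at r, which takes polynomial time [5].

**Remark (starting from satisfiability).** This remark is not needed for Theorem 1. If one allows many roots and a noncomplete graph, the two-hub construction of [3] can also be adapted to costs in {0, 1} and K = 0. Given a CNF formula with at least one variable, take as vertices the truth values 0 and 1, the variables, and the clauses. Join 0 to 1, and join each variable to both values and to all clauses. For each clause C and variable x, set $c_0(C,x)=1$. Set $c_C(x,b)=1$ whenever giving x the value b makes no literal of C true. All other costs are zero.

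Suppose F(T) = 0, and root T at 0. The parent of a variable x cannot be a clause, so it is a value a(x). The parent of a clause C is some variable x. Then $(x,a(x))\in T^C$, and this arc has cost zero, so the assignment a satisfies C.

Conversely, let a be a satisfying assignment. Form a tree by joining 0 to 1, each x to a(x), and each C to a variable $x_C$ whose value satisfies C. The clauses are leaves, so root 0 pays nothing. The only arc of $T^C$ from a variable to a value is $(x_C,a(x_C))$, so root C pays nothing either.

## 3 Verification, attribution and status

The proof of Theorem 1 involves no computation and uses no lemma of [3]. Its only external input is the NP-completeness of directed Hamiltonian cycle. That problem appears on Karp's original list alongside the satisfiability problem used in [3].

The argument in [3] first normalizes the formula and treats degenerate cases. It then builds a graph with three kinds of vertices, forces the shape of the tree by an edge-counting identity, and evaluates the clause roots in a second lemma. Here those steps are replaced by a standard vertex split, the single cost rule (2), and the two cases of Lemma 1.

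The resolution of Kaibel's problem belongs to [3]. The formulation of the problem, the account of its origin, the shift in Corollary 1, and the hub–variable–clause layout in the remark are taken from there.

The ingredients of the main reduction are classical. Vertex splitting is a textbook device. Viewing a directed Hamiltonian path as a spanning tree with all indegrees and outdegrees at most one underlies the usual hardness proof for three-matroid intersection; see [6, Chapter 41]. The fact that a common out- and in-branching must be a path is the case k = 1 of a lemma of Gutin, Reidl and Wahlström [7, Lemma 1]. Bang-Jensen and Simonsen [8] force an out-branching and an in-branching to contain Hamiltonian paths in a hardness proof for a different problem, that of arc-disjoint branchings. What this note adds is the use of the transposed costs (2) for objective (1). We know of no earlier appearance of that reduction.

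**AI assistance and review.** This note was written by an AI system and has not been refereed.
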